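# Causal Inference with Partially Deconfounded Samples: A Sixth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selective deconfounding, treatments and outcomes are plentiful, and the analyst pays to reveal the confounders of chosen samples. With $d$ confounders, the standard approach merges them into one categorical variable and reveals all $d$ together. If at most $k$ combinations occur in the population, estimating the Average Treatment Effect (ATE) to a small fixed accuracy in this way takes $\Theta(dk/\log k)$ measurements. We ask what happens when confounders can be revealed one at a time and the $k$ combinations are not known in advance. Under overlap, we show that the optimal number of measurements is $k+d\,k^{1/6}$, up to factors polylogarithmic in $k$, for all $d\ge\log_2k$. The upper bound comes from an adaptive exact-matching policy and a combinatorial bound on the number of strings that are hard to find in a list. The lower bound applies to every policy and estimator, and is built from parabolas over a finite field. Adaptivity is essential: policies that fix their measurements in advance need nearly $dk$ of them.

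## 1 Introduction

Adjusting for a confounder requires measuring it, and this is often the expensive part of an observational study. Gan et al. (2021) formalized one response, *selective deconfounding*. The analyst holds a large dataset of treatments and outcomes, and chooses a few samples whose confounder will be revealed. Their running example is genetic: a mutation can be assayed long after the treatment and outcome were recorded.

In that example there are many candidate genes, and each can be assayed separately. Gan et al. concatenate multiple confounders into one variable with $k$ values. They argue that, for non-adaptive policies and equal costs, nothing is lost by revealing all the confounders of a selected sample. They remark that adaptivity might help if the confounders have different numbers of categories (their Section 3.1 and Appendix A.1).

We count individual measurements. There are $d$ confounders, and the population contains at most $k$ distinct *profiles*, meaning joint values of the confounders. The analyst does not know which profiles occur. Our first question is: *can the ATE be estimated far more cheaply if most samples are only partly deconfounded?* It is not clear that it can. Two profiles with different treatment and outcome probabilities may differ in one unknown coordinate, and no estimator can work with fewer than about $k/\log k$ samples. If there is a saving, a second question follows: *how does the optimal cost depend on $d$ and $k$?*

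We answer both questions for any sufficiently small fixed accuracy. Up to factors polylogarithmic in $k$, the optimal cost is
$$k+d\,k^{1/6}.$$
This improves on the best estimator that uses fully deconfounded samples by a factor of about $\min(d,k^{5/6})$, even when all confounders are binary and equally priced. When $d\ge k^{5/6}$, the whole study costs about as much as fully deconfounding $k^{1/6}$ samples.

## 2 Related Work

Measuring expensive variables on a subsample goes back to Neyman (1938). Gan et al. (2021) give finite-sample guarantees for the ATE and compare ways of dividing the budget among the four treatment–outcome groups. For a fully observed confounder with $k$ values, Zeng et al. (2024) prove a lower bound of order $n^{-1}+k^2/(n\log n)^2$ on the mean squared error from $n$ samples, when $k\lesssim n\log n$. Tan and Syrgkanis (2026) give a matching estimator. At fixed accuracy, it uses $O(k/\log k)$ samples and hence $O(dk/\log k)$ measurements. This is the best previous guarantee that we know of for our problem. Husar and Volfovsky (2026) acquire covariates adaptively under a budget, but in randomized trials, where covariates serve to reduce variance.

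Access to samples one coordinate at a time is the basis of the huge object model of Goldreich and Ron (2023). Adar et al. (2023) test support size in that model. They use random coordinates to separate distant strings and reuse distinguishing coordinates for close ones, and our policy does both as well. Distances in that model are based on relative Hamming distance, so a few differing coordinates can be ignored. The ATE has no such continuity.

Two combinatorial results are close to our argument. Kushilevitz et al. (1996) show that an average member of a *known* family of $k$ binary strings is distinguished from the others by $O(\sqrt k)$ coordinates, and that projective planes make this tight. Our problem includes the cost of finding such coordinates, and has a different exponent. Wigderson and Yehudayoff (2016) assign each string a partial identifier of logarithmic size. We use similar identifiers, obtained from the heavy-path decomposition of Sleator and Tarjan (1983).

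Estimation by matching is classical (Rubin, 1973), as are lower bounds from priors with matching moments (see Wu and Yang, 2016). What is new here is (i) the rate $k+dk^{1/6}$, (ii) the counting lemma behind the upper bound, and (iii) the lower bound for adaptive coordinate measurements.

## 3 Methods and Theory

Let $T$ and $Y$ be a binary treatment and outcome, and let $Z=(Z_1,\dots,Z_d)$ be categorical confounders. The target is
$$\mathrm{ATE}=\sum_z\big(P(Y=1\mid T=1,Z=z)-P(Y=1\mid T=0,Z=z)\big)P(Z=z).$$
We make two assumptions. First, $Z$ is supported on an unknown set of at most $k$ profiles. Second, overlap holds on that set: $\eta\le P(T=1\mid Z=z)\le1-\eta$.

Following Gan et al., we suppose that confounded data are unlimited. Thus $a_{yt}=P(Y=y,T=t)$ is known, and we write $a_{\cdot t}=a_{0t}+a_{1t}$. Each group $(y,t)$ contains infinitely many samples, whose hidden profiles are drawn independently from $q_{yt}=P(Z=\cdot\mid Y=y,T=t)$.

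A *probe* reveals one coordinate of one sample. A *policy* knows $\mathbf a,\eta,d,k$ and $\epsilon$, makes probes, and returns an estimate. It may be randomized and adaptive, and it may return to earlier samples. It *succeeds* if $P(|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge\epsilon)\le1/3$ on every instance. Its *cost* is the maximum number of probes that it makes.

### 3.1 Scope of the Model

Every coordinate may be a true confounder, and the coordinates may interact arbitrarily. Our upper bound holds for any finite alphabets and any $\mathbf a$.

Our lower bounds already hold for binary confounders. In these bounds we fix any $\mathbf a$ with positive entries and $\eta<a_{\cdot1}<1-\eta$. We assume $\epsilon\le\epsilon_0$ and $k_0\le k\le2^d$. The positive constants $c,\epsilon_0,k_0$ depend only on $\mathbf a$ and $\eta$, and in Proposition 2 also on $\zeta$.

| Class of policies | Lower bound | Upper bound |
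|---|---|---|
| Full deconfounding | $dk/\log k$ | $dk/\log k$ (Tan and Syrgkanis) |
| Non-adaptive | $dk^{1-\zeta}$ | $dk/\log k$ (Tan and Syrgkanis) |
| Adaptive | $(k+dk^{1/6})/\log k$ | $(k+dk^{1/6})\,\mathrm{polylog}\,k$ |

*Table 1: Cost at a sufficiently small fixed accuracy, up to constants. Here $\zeta>0$ is any fixed number.*

### 3.2 Two Baselines

**Full Deconfounding.** We first record that knowing $\mathbf a$ and selecting samples does not remove the need for many samples.

**Proposition 1.** *A successful policy must, in the worst case, probe at least $ck/\log k$ distinct samples. If it reveals every probed sample completely, its cost is at least $c\,dk/\log k$.*

The proof (Appendix A.2) is a reduction from tolerant uniformity testing.

**Non-Adaptive Policies.** Partial measurement does little to the exponent if all probes are chosen before any answer is seen. This supports the claim of Gan et al. for the policies they consider.

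**Proposition 2.** *Fix $\zeta>0$ and let $d\ge2\log_2k$. Every successful non-adaptive policy has cost at least $c\,dk^{1-\zeta}$.*

The proof (Appendix A.3) hides one relevant confounder at a random coordinate.

### 3.3 Adaptive Policies

**Hardness of the Problem.** In view of Proposition 1, one might hope for a cost of about $k+d$, with a few probes on each of $k$ samples and a few samples revealed completely. This is impossible.

**Theorem 1 (Lower Bound).** *Every successful policy has cost at least*
$$c\,\frac{k+d\,k^{1/6}}{\log k}.$$

The proof (Appendix A.4) places the signal on profiles with two mutations. Each is masked by many profiles that carry the same two mutations and some others.

**A Matching Policy.** Our estimator fully reveals a random sample, called the *anchor*. It then finds one treated and one untreated sample with exactly the same profile, and takes the difference of their outcomes. It averages this difference over $O(\epsilon^{-2})$ anchors.

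The main task is to find a known string $z$ in a list of $N$ hidden profiles, which we call *rows*. Let $N$ be a power of two, and let $\lambda\ge2$ be an integer with $N\le e^{\lambda/3}$. For a budget $B\ge\max(N,d)$, put
$$\tau=\frac Bd,\qquad \theta_m=\max\Big(\frac1\tau,\frac mB\Big),\qquad \varphi_m=\frac1\tau\max\Big(1,\frac{m^2}B\Big).$$
A row *survives* until a probe shows that it differs from $z$. The procedure $\mathrm{Search}(z,B)$ runs the following round for $m=N,N/2,N/4,\dots$, as long as $m\ge\tau$.

1. **Rows.** Probe each survivor at $\lceil\lambda B/m\rceil$ independent uniform coordinates.
2. **Columns.** For $j=1,\dots,d$, probe coordinate $j$ of independently and uniformly chosen survivors. Move to the next $j$ once $\lceil\lambda/\theta_m\rceil$ consecutive probes agree with $z$, or no survivor remains.
3. **Sharing.** In one batch, probe each entry of each survivor independently with probability $\min(1,\lambda/(\varphi_mm))$. Then probe all survivors at every coordinate where the batch found a mismatch.

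If more than $m/2$ rows survive the round, the search gives up. Once $m<\tau$, it reveals all survivors completely and returns a copy of $z$ if there is one.

To describe when the search gives up, let $S_r(z)$ be the set of coordinates where row $r$ differs from $z$. For a set $A$ of rows, let $n_j(A)=|\{r\in A:j\in S_r(z)\}|$. We call $z$ *shielded* if there are a power of two $m\in[\tau,N]$ and a set $A$ with $m/2\le|A|\le m$ such that, for all $r\in A$ and all $j$,
$$|S_r(z)|\le \frac m\tau,\qquad n_j(A)\le\theta_mm,\qquad\sum_{j'\in S_r(z)}n_{j'}(A)\le\varphi_mm.\tag{1}$$
In words, many rows are close to $z$, and they differ from it in largely unrelated places. The next lemma shows that one list cannot shield many strings.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda=(200\lambda^2)^{C_0}$, and suppose that $\tau\ge\Lambda$ and $B\ge\Lambda N$. For any list of $N$ rows, every set of $h\le N$ shielded strings satisfies*
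$$h^{5/6}\le\Lambda N/\tau.$$

The proof is in Appendix A.5. It yields our main guarantee.

**Theorem 2 (Upper Bound).** *For all $d\ge1$, $k\ge2$ and $\epsilon\in(0,1)$, there is a successful policy of cost at most*
$$C_\eta\,\epsilon^{-2}\,\big(k+d\,k^{1/6}\big)\log^{C}(2k/\epsilon),$$
*where $C$ is an absolute constant and $C_\eta$ depends only on $\eta$.*

The proof (Appendix A.6) runs the search with doubling list sizes and budgets. The logarithmic factor does not involve $d$, so Theorems 1 and 2 match up to $\mathrm{polylog}\,k$ however large $d$ is. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

## 4 Worst-Case Instances

Three examples give the intuition for the exponent. We identify a binary profile with its set of mutations, and place the relevant genes at unknown coordinates.

**A star.** Take the empty profile and $k-1$ singletons. Matching the empty profile costs about $dk$, because rejecting each singleton takes about $d$ probes. But only one profile is this hard, so it contributes little to the average.

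**A projective plane.** Take the points and lines of a plane, about $k$ of each. A point lies on about $\sqrt k$ lines, all of which must be rejected when we match it. Each line has about $\sqrt k$ further mutations, so random probes reject it at cost $d/\sqrt k$. The total is only about $d$.

**Parabolas.** Take the graphs of polynomials of degree at most two over $\mathbb F_p$, restricted to $s$ arguments, together with all pairs of points with distinct arguments. A pair lies on $p$ graphs, which are otherwise disjoint. Rejecting them costs about $pd/s$. There are $p^3$ graphs and about $s^2p^2/2$ pairs, so pairs form a constant fraction of the profiles when $s\approx\sqrt p$. The cost is then about $d\sqrt p$, with $k\approx p^3$. This is $dk^{1/6}$.

## 5 Conclusion

For an unknown set of $k$ profiles on $d$ confounders, estimating the ATE to a small fixed accuracy takes $k+dk^{1/6}$ measurements, up to factors polylogarithmic in $k$. Revealing confounders jointly, or choosing the measurements in advance, can cost polynomially more.

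Three questions remain. We have not determined the optimal dependence on $\epsilon$ as $\epsilon\to0$. The power of the logarithm in Theorem 2 is large and unoptimized, so the result identifies a rate and makes no claim about practical sample sizes. Finally, we have assumed equal prices and error-free measurements.

## A Proofs

### A.1 Tools for the Lower Bounds

We use one result from distribution testing, due to Valiant and Valiant (2011). It appears in this form in Canonne et al. (2021, Theorem 1.1).

**Fact 1.** *Let $\mu_0$ be uniform on $k$ points, and fix a sufficiently small $\epsilon_1>0$. Distinguishing $\|\mu-\mu_0\|_1\le\epsilon_1$ from $\|\mu-\mu_0\|_1\ge1/2$ with probability $4/5$ requires $\Omega(k/\log k)$ samples from $\mu$.*

**A family of instances.** All our hard instances have $q_{00}=q_{01}=q_{10}=q$ and $q_{11}(z)=\rho(z)q(z)$. Substitution gives
$$\mathrm{ATE}=a_{11}-\frac{a_{10}}{a_{\cdot0}}+a_{\cdot0}\sum_zq(z)\,g(\rho(z)),\qquad g(\rho)=\frac{a_{11}\rho}{a_{01}+a_{11}\rho}.\tag{2}$$
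Every derivative of $g$ of positive even order is strictly negative. We fix $\gamma\in(0,1/4]$ small enough that overlap holds whenever $|\rho-1|\le3\gamma$.

**Random weights.** For even $R\ge2$ and $u\in[0,1/2]$, let $\nu_u$ be the law on $\{\pm1\}^R$ with mass $2^{-R}(1+u\chi(\xi))$, where $\chi(\xi)=\xi_1\cdots\xi_R$. The *weight* of $\xi$ is
$$w=1+\frac\gamma R\sum_l\xi_l\in[3/4,5/4].$$
Polynomials in $w$ of degree less than $R$ have the same mean for all $u$. For smooth $F$, the mean value theorem for finite differences gives
$$\mathbb E_{\nu_u}F(w)-\mathbb E_{\nu_0}F(w)=u(\gamma/R)^RF^{(R)}(w^*)\quad\text{for some }w^*\in[1-\gamma,1+\gamma].\tag{3}$$

**Reduction to testing.** Suppose that, as $k\to\infty$, the ATE converges in probability to two different constants under two priors. For small $\epsilon$, the transcripts of a successful policy under the two priors are then at total variation distance at least $1/3-o(1)$. It therefore suffices to bound this distance by $0.1$ for every deterministic policy of the given cost.

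**Lemma 2.** *Arrange $n\ge2R$ signs with mean $\mu$ in uniformly random order, and let $\kappa_l$ be the expected product of the first $l$. Then $|\kappa_l|\le C_R(|\mu|+n^{-1/2})^l$ for $l\le R$.*

*Proof.* Multiplying the product by the sum of all the signs gives the Krawtchouk recurrence $n\mu\kappa_l=l\kappa_{l-1}+(n-l)\kappa_{l+1}$. Hence $|\kappa_{l+1}|\le2|\mu||\kappa_l|+(2l/n)|\kappa_{l-1}|$. Now use induction, starting from $\kappa_0=1$ and $\kappa_1=\mu$. ∎

### A.2 Proof of Proposition 1

Let $\mu$ be an unknown distribution on $k$ fixed binary strings, and let $\mu_0$ be uniform on them. Set
$$q=\frac{\mu+\mu_0}2,\qquad q_{11}=\frac{(1+\gamma)\mu+(1-\gamma)\mu_0}2.$$
A sample from any group can be simulated with at most one draw from $\mu$. Here $\rho-1=\gamma(\mu-\mu_0)/(\mu+\mu_0)$, which has mean zero under $q$.

By (2) and Taylor's theorem, the ATE lies below its value at $\mu=\mu_0$ by an amount within constant factors of
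$$\sum_z\frac{(\mu(z)-\mu_0(z))^2}{\mu(z)+\mu_0(z)}\in\Big[\tfrac12\|\mu-\mu_0\|_1^2,\ \|\mu-\mu_0\|_1\Big].$$
So, for small enough $\epsilon_1$ and $\epsilon_0$, a constant number of runs of a successful policy solve the problem in Fact 1. ∎

### A.3 Proof of Proposition 2

Choose an even $R\ge1/\zeta$ and let $k'=\lfloor k/2\rfloor$. A profile consists of an index $x\in[k']$ and one further bit. The index is written in the first $\lceil\log_2k'\rceil$ coordinates. The bit is stored at a single position chosen uniformly from the remaining coordinates, of which there are at least $d/2$. All other coordinates are zero.

Let $q$ be uniform on these profiles. Set $\rho(x,1)=w_x$ and $\rho(x,0)=2-w_x$, with independent weights from $\nu_u$. Apply (2), (3) with $F(w)=g(w)+g(2-w)$, and the law of large numbers. They show that the ATE has different limits for $u=0$ and $u=1/2$.

The indices of the samples are uniform and independent of the weights. A non-adaptive policy of cost $Q$ probes the hidden position on $n$ samples, where $\mathbb En\le2Q/d$. Given $n$, the probability that some $R$ of these share an index is at most $n^R/(k')^{R-1}$. If $Q\le c\,dk^{1-1/R}$ with $c$ small, then with probability at least $0.9$ no $R$ of them do.

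On that event, given the position and the indices, the likelihood of the answers has degree less than $R$ in each $w_x$. It therefore has the same mean under both priors. ∎

### A.4 Proof of Theorem 1

Proposition 1 gives the term $k/\log k$. This suffices when $d<2\sqrt k$, so assume $d\ge2\sqrt k$. Throughout, $k$ is large.

**Step 1: The instance.** Choose a prime $p$ with $\frac12(k/2)^{1/3}\le p\le(k/2)^{1/3}$, and let $s=\lfloor\sqrt p\rfloor$. The set of *markers* is $V=\{1,\dots,s\}\times\mathbb F_p$, so $|V|=sp\le d/2$. A *type* is a subset of $V$ of one of two kinds:

- a *curve* $\{(i,f(i)):i\le s\}$, where $f$ is a polynomial over $\mathbb F_p$ of degree at most two;
- a *pair* of markers with different first coordinates.

There are $p^3$ curves and $\binom s2p^2\le p^3/2$ pairs, so there are at most $k$ types. Place the markers at distinct, uniformly random coordinates. The profile of a type has ones exactly at the positions of its markers.

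Let $R=14$. Independently for each type $x$, draw $R$ signs with weight $w_x$, using $\nu_0$ for curves and $\nu_u$ for pairs. Let $q$ be uniform on the types, and let $q_{11}(x)$ be proportional to $w_x$. Then $|\rho-1|\le3\gamma$. The average weight tends to $1$, and the fraction of pairs tends to $1/3$. By (2) and (3), the ATE has different limits for $u=0$ and $u=1/2$.

Let $M=\lfloor c_1p/\ln p\rfloor$, where $c_1$ is a small absolute constant. Fix a deterministic policy that makes at most
$$Q=\frac{dM}{1000s}$$
probes on any sequence of answers. Since $Q$ has order $dk^{1/6}/\log k$, it suffices to show that this policy cannot distinguish the two priors.

We write $w(A)=\sum_{x\in A}w_x$, and we use the following count repeatedly. Let $U$ be a subset of some type, with $|U|\le2$. Exactly $p^{3-|U|}$ curves contain $U$. A marker outside $U$ lies in at most $p^{2-|U|}$ of them, and in at most $p^{2-|U|}$ pairs containing $U$. Consequently:

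$(*)$ The curves that contain $U$ and avoid a given set of at most $p/5$ other markers number at least $\frac45p^{3-|U|}$. Their total weight is at least $\frac35p^{3-|U|}$.

**Step 2: Few markers are found.** A marker is *found* when a probe at its position returns $1$. Let $D$ be the set of markers found by the end. A probe is *blind* if it is made at the position of a marker that has not been found before that probe. Let $b_n$ be the number of blind probes on sample $n$. We claim that, for every choice of weights,
$$\mathbb E\sum_nb_n\le\frac{2spQ}d=\frac{pM}{500},\qquad \mathbb E|D|\le\frac{4sQ}d=\frac M{250}.\tag{4}$$

Fix a marker $v$. Condition on the types of all samples and on the positions of all other markers. The position of $v$ is then uniform on $d'\ge d/2$ free coordinates. Consider the reference run in which all free coordinates answer $0$. The real run makes the same probes up to and including the one that finds $v$. Thus the expected number of blind probes at $v$ is at most $Q/d'$. Summing over $v$ gives the first bound.

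For the second bound, list in order the distinct free coordinates that the reference run probes on samples whose type contains $v$. If there are $L$ of them, then $v$ is found with probability $L/d'$. The real run reaches the $l$-th of these probes with probability $1-(l-1)/d'$. It therefore makes at least $L/2$ probes on such samples in expectation. Hence
$$P(v\in D)\le\frac2{d'}\,\mathbb E[\text{number of probes on samples whose type contains }v].$$
Each type contains at most $s$ markers, so summing over $v$ proves (4).

**Step 3: Additional information.** Partition the types into *classes* $\mathcal C_U=\{x:x\cap D=U\}$. After the run, we reveal the positions of all markers. For each probed sample $n$, of type $x_n$, we also reveal $U_n=x_n\cap D$. The types still possible for this sample form the set
$$A_n=\mathcal C_{U_n}\setminus E_n,$$
where $E_n$ consists of the types in the class that contain a marker outside $D$ whose position was probed on sample $n$. If $|U_n|\le2$, then $|E_n|\le2b_np^{2-|U_n|}$. If $|U_n|\ge3$, the class is a single curve and $E_n$ is empty.

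Finally, we reveal *tags* on some samples of the group $(1,1)$.

- If $b_n\ge p/10$, sample $n$ receives the *real tag* $x_n$.
- If $b_n<p/10$, $|U_n|\le2$ and $|D|\le M$, we make an independent random choice. The sample receives the *auxiliary tag* $x\in E_n$ with probability $(2-w_x)/w(A_n)$. It receives no tag with probability $(w(\mathcal C_{U_n})-2|E_n|)/w(A_n)$.

These probabilities sum to one, and they are nonnegative by $(*)$.

Let $\omega$ consist of the transcript and everything revealed. Given the positions, the event that the transcript and the $U_n$ take specified values is $\bigcap_n\{x_n\in A_n\}$. A sample in the group $(1,1)$ therefore contributes the factor $w(A_n)$ to the likelihood, divided by the total weight. A real tag replaces $w(A_n)$ by $w_{x_n}$. The random choice replaces it by $2-w_x$ or by $w(\mathcal C_{U_n})-2|E_n|$. Factors from the other groups do not involve $w$. So, when $|D|\le M$,
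$$P(\omega\mid w)=\Phi_\omega\big((w(\mathcal C_U))_U\big)\prod_{\text{real tags }x}w_x\prod_{\text{auxiliary tags }x}(2-w_x),\tag{5}$$
where $\Phi_\omega$ depends on the weights only through the class totals.

**Step 4: Tags are few, and do not repeat on pairs.** Let $\mathcal G$ be the event that $|D|\le M$, there are at most $M$ tags, and no pair occurs twice as a tag. We show that $P(\mathcal G^c\mid w)\le0.05$ for every $w$.

By (4), $P(|D|>M)\le0.004$, and the expected number of real tags is at most $M/50$. By $(*)$, sample $n$ receives an auxiliary tag with conditional probability at most $5b_n/p$. The expected number of auxiliary tags is thus at most $M/100$. So there are more than $M$ tags with probability at most $0.03$.

It remains to bound repetitions among the first $M$ tags while at most $M$ markers have been found. Order the real tags by the time at which the count of blind probes reaches $p/10$, and put the auxiliary tags after them.

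At such a time, condition on the positions, the transcript so far and the earlier real tags. The sample's type then has probability proportional to $w$ on the types consistent with its answers. Let $U$ be the set of markers on which it has answered $1$. If $|U|\ge3$, its type is not a pair. Otherwise, it has answered $0$ on at most $M+p/10+1\le p/5$ markers, so by $(*)$ each type has probability at most $3/p^{3-|U|}$. At most one pair contains $U$ if $|U|=2$, and at most $M\le p$ pairs have been tagged. The probability of a repetition is therefore at most $3/p$. Over all real tags, this gives $3M/p=o(1)$.

Now consider an auxiliary tag. If $|U_n|=2$, then $E_n$ contains no pair. If $|U_n|=1$, it contains at most $b_n$ pairs, each chosen with probability at most $3/p^2$. If $U_n$ is empty, a repetition has probability at most $3M/p^3$, and requires $b_n\ge1$. In each case the probability is at most $3b_n/p^2$. By (4), the total is $o(1)$.

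**Step 5: Untagged curves have balanced signs.** Fix any set $D$ of at most $M$ markers and any set $J$ of at most $M$ curves. For a class $\mathcal C=\mathcal C_U$ containing a pair, let $n_{\mathcal C}$ be the number of its curves outside $J$, and let $\mu_{\mathcal C}$ be the mean of their signs. By $(*)$, $n_{\mathcal C}\ge p^{3-|U|}/2$. Put
$$W=\sum_{\mathcal C}n_{\mathcal C}\,\mu_{\mathcal C}^2\,\mathbf 1\{|\mu_{\mathcal C}|>p^{-1/4}\}.$$
The variables $\sqrt{n_{\mathcal C}}\,\mu_{\mathcal C}$ are independent and $1$-subgaussian. In particular, $\mathbb E\exp(n_{\mathcal C}\mu_{\mathcal C}^2/4)\le\sqrt2$. It follows that
$$\mathbb Ee^{W/8}\le\big(1+\sqrt2e^{-\sqrt p/16}\big)^{p^3}\le2.$$
There are at most $p^{6M}$ choices of $(D,J)$. So, with probability at least $1-2p^{-6}$, we have $W\le100M\ln p\le100c_1p$ for all of them at once.

On this event, no class with $|U|\le1$ has $|\mu_{\mathcal C}|>p^{-1/4}$, since it would contribute at least $p^{3/2}/2$ to $W$. A class with $|U|=2$ contains only one pair. Writing $\mathcal C(x)$ for the class of $x$, we obtain
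$$\sum_{\text{pairs }x}|\mu_{\mathcal C(x)}|^{13}\le p^3p^{-13/4}+\frac{2W}p\le p^{-1/4}+200c_1.\tag{6}$$
On $\mathcal G$, we apply this with $D$ the found markers and $J$ the tagged curves.

**Step 6: Interpolation between the priors.** Let $P_u$ be the joint law of the signs and $\omega$, and let $\chi_x$ be the product of the signs of $x$. For any event $\mathcal E\subseteq\mathcal G$ determined by $\omega$,
$$\frac{d}{du}P_u(\mathcal E)=\sum_{\text{pairs }x}\mathbb E_u\Big[\mathbf 1_{\mathcal E}\,\frac{\chi_x}{1+u\chi_x}\Big].\tag{7}$$
Fix $x$ and $\omega\in\mathcal G$. Consider the signs of $x$ and of the untagged curves in its class. Condition on $\omega$, on the sum of these signs, and on all other signs. This fixes every class total.

By (5), the conditional law of the signs under consideration is that of a uniformly random arrangement, reweighted by $(1+u\chi_x)\psi$. Here $\psi$ is $1$, $w_x$ or $2-w_x$, because $x$ is tagged at most once. Writing $\mathbb E_*$ for expectation under the uniform arrangement, the conditional mean of $\chi_x/(1+u\chi_x)$ is
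$$\frac{\mathbb E_*[\chi_x\psi]}{\mathbb E_*[(1+u\chi_x)\psi]}.$$
The denominator is at least $3/8$. In the notation of Lemma 2, the numerator is $\kappa_{14}$ or $\kappa_{14}\pm\gamma\kappa_{13}$. The mean of the arranged signs is within $4/p$ of $\mu_{\mathcal C(x)}$. So the ratio has absolute value at most $C'(|\mu_{\mathcal C(x)}|^{13}+p^{-13/2})$, for an absolute constant $C'$.

Sum over $x$ and apply (6). The exceptional event of Step 5 contributes $O(p^{-3})$. The derivative (7) is then at most $200C'c_1+o(1)$ in absolute value, uniformly in $u$. This is at most $0.1$ if $c_1$ is small enough. Hence $|P_{1/2}(\mathcal E)-P_0(\mathcal E)|\le0.05$. Together with Step 4, this bounds the total variation distance between the transcripts by $0.1$. ∎

### A.5 Proof of Lemma 1

Let $X=200\lambda^2$ and take $C_0\ge8$. In this proof, $\lesssim$ hides a factor $X^{O(1)}$ whose exponent does not depend on $C_0$. It suffices to prove $h^{5/6}\lesssim N/\tau$ and then choose $C_0$ large.

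There are at most $\lambda$ values of $m$. We may therefore assume that all $h\ge1$ strings in our set $H$ are shielded with the same $m$, by sets $A_z$. Write $\theta=\theta_m$ and $\varphi=\varphi_m$, and put
$$s=\frac m\tau\ge1,\qquad G=\frac{h\tau}N\le\tau,\qquad \Delta=sG=\frac{hm}N.$$
Note that $\theta\le1/\Lambda$. Our goal is $G^6\lesssim h$, so we may assume $G\ge1$.

**Step 1: Short labels.** Form the prefix tree of $H$. At each internal node, call one child with the most strings *heavy*, and call the others *light*. Each time $z$ enters a light child, say at coordinate $j$, record the *label* $(j,z_j)$. There are at most $\log_2h<\lambda$ labels. Pad the sequence to length $\lambda$ with a blank label whose coordinate is $\infty$. This sequence determines $z$.

Join $z$ to each row $r\in A_z$ that agrees with $z$ at the coordinates of all its labels. By (1), this excludes at most $\lambda\theta m\le m/4$ rows. So every $z$ has degree between $m/4$ and $m$.

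Fix a row $r$, and consider its neighbors with a given sequence of first $i-1$ labels. Distinct $i$-th labels of these neighbors have distinct coordinates, because the value in a label must agree with the row. We order these labels by coordinate.

Suppose that the $i$-th label of $z$ has coordinate $j$, and that of $z'$ comes later. The two strings follow the same path until coordinate $j$, where $z$ takes a light child and $z'$ takes the heavy one. The row agrees with $z$ at $j$, so
$$j\in S_r(z').\tag{8}$$
Taking $z'$ with the last label shows that there are at most $s+1\le2s$ possible $i$-th labels.

**Step 2: A random edge.** Let $(z,r)$ be a uniformly random edge. Let $\pi_i$ be the conditional probability of the $i$-th label of $z$ given its earlier labels. Let $1/\sigma_i$ be the same probability when we also condition on $r$. Then
$$\prod_i\pi_i\ge\frac1{4h},\qquad\prod_i\sigma_i=\deg(r).\tag{9}$$
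Call level $i$ *branching* if, given $r$ and the earlier labels, the labels later than that of $z$ have total probability at least $1/(10\lambda)$. Let $I$ be the set of branching levels, and let $b=|I|$. We show that some edge has all four of the following properties:

(a) $\deg(r)\ge\Delta/40$;

(b) $\sigma_i\le Xs$ for all $i$;

(c) $\prod_{i\notin I}\sigma_i\le X^{b+1}$;

(d) $1/\pi_i\ge\sigma_i\Gamma_i/X^3$ for all $i\in I$, where $\Gamma_i=\max(1/\theta,\ \sigma_i/\varphi)$.

There are at least $hm/4$ edges and only $N$ rows, so (a) fails with probability at most $0.1$. By Step 1, (b) fails with probability at most $2\lambda/X\le0.01$.

For (c), fix the row and the earlier labels. The non-branching labels form a nonempty final segment of the order. Call the first of them the *default*. The others have total probability less than $1/(10\lambda)$. So, except with probability $0.1$, every non-branching level takes its default.

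Now fix $r$ and a set $I$, and consider the neighbors of $r$ that have branching set $I$ and take defaults elsewhere. The products $\prod_{i\in I}1/\sigma_i$ sum to at most one over these neighbors. Indeed, they are probabilities of distinct outcomes of a process that samples labels at the levels in $I$ and takes defaults elsewhere. Those violating (c) therefore have conditional probability at most $X^{-b-1}$. Summing over $I$ gives at most $\sum_b\lambda^bX^{-b-1}\le0.01$. Thus (c) fails with probability at most $0.11$.

**Step 3: Branching labels are rare.** We now treat (d). Fix a level, and condition on the earlier labels. This event depends only on the string, so it does not change the law of the row given the string. Let $\pi$ be the law of the next label, and let $\pi_r$ be its law given $r$.

Draw an edge $(z',r)$ from the conditioned law. Then draw a label $\ell\sim\pi_r$, independently of $z'$ given $r$, and let $j(\ell)$ be its coordinate. Put $f_j=P(j\in S_r(z')\mid z')$. By (1) and the degree bound,
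$$f_j\le4\theta,\qquad\sum_{j\in S_r(z')}f_j\le4\varphi.$$
Consider the events
$$F_1=\{j(\ell)\in S_r(z'),\ f_{j(\ell)}>4X\varphi\,\pi_r(\ell)\},$$
$$F_2=\{j(\ell)\in S_r(z'),\ \pi(\ell)>Xf_{j(\ell)}\,\pi_r(\ell)\}.$$
Since the possible labels for a given row have distinct coordinates,
$$P(F_1\mid z',r)\le\sum_{j\in S_r(z')}\frac{f_j}{4X\varphi}\le\frac1X.$$
Summing over labels with $f_{j(\ell)}>0$ gives
$$P(F_2\mid z')\le\sum_\ell f_{j(\ell)}\,\frac{\pi(\ell)}{Xf_{j(\ell)}}\le\frac1X.$$

Call $(r,\ell)$ *bad* if $\ell$ is branching and
$$\pi(\ell)>X\pi_r(\ell)\min\big(4\theta,\ 4X\varphi\,\pi_r(\ell)\big).$$
Given a bad $(r,\ell)$, the label of $z'$ comes later than $\ell$ with probability at least $1/(10\lambda)$. In that case (8) holds, and $F_1$ or $F_2$ occurs. Hence $P(\text{bad})\le20\lambda/X=1/(10\lambda)$.

The pair $(r,\ell)$ has the law of the row and next label of a random edge. A union bound over levels shows that (d) fails with probability at most $0.1$. The four failure probabilities sum to less than one, so we may fix an edge satisfying (a)–(d).

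**Step 4: Counting.** By (9), (a), (b) and (c),
$$\frac{\Delta}{X^{b+2}}\le\prod_{i\in I}\sigma_i\le(Xs)^b.\tag{10}$$
By (9) and (d), $4h\ge\prod_{i\in I}(\sigma_i\Gamma_i/X^3)$. Combining these gives
$$\frac Nm=\frac h\Delta\ge X^{-3}\prod_{i\in I}\frac{\Gamma_i}{X^4}.\tag{11}$$
Each factor $\Gamma_i/X^4$ is at least one, so we may discard any of them.

If $b\le1$, then (10) gives $sG\lesssim s$. Thus $G\lesssim1$, and we are done.

Suppose $b\ge2$. If $\theta=m/B$, then (11) gives $N\ge B/X^7$, contradicting $B\ge\Lambda N$. So $\theta=1/\tau$, and every $\Gamma_i$ is at least $\tau$. Observe also that the bound $N\gtrsim\tau^6$ would finish the proof, since then $h=GN/\tau\gtrsim G\tau^5\ge G^6$. There are four cases.

*Case 1: $b\ge6$.* Keeping six factors in (11) gives $N\gtrsim\tau^6$.

*Case 2: $2\le b\le5$ and $m^2\le B$.* Here $\varphi=1/\tau$, so $\Gamma_i\ge\tau\sigma_i$. By (10) and (11),
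$$h\gtrsim\tau^b\Delta^2\ge G^{b+2}s^2.$$
Also, (10) gives $G\lesssim s^{b-1}$. For $b=2$ this yields $s^2\gtrsim G^2$, and for $b=3$ it yields $s^2\gtrsim G$. For $b\ge4$ we use $s\ge1$. Each time, $h\gtrsim G^6$.

*Case 3: $3\le b\le5$ and $m^2>B$.* Here $m>\sqrt N$, so (11) gives $\sqrt N\gtrsim\tau^3$.

*Case 4: $b=2$ and $m^2>B$.* Here $1/\varphi\ge\tau N/m^2$. By (10), one of the two branching levels has $\sigma_i\gtrsim\sqrt\Delta$. So (11) gives $N/m\gtrsim\tau^2\sqrt\Delta\,N/m^2$, that is, $m\gtrsim\tau^2\sqrt\Delta$. Since $\Delta=Gm/\tau$, it follows that $\Delta\gtrsim G^2\tau^2$. Applying (11) again gives $h\gtrsim\tau^2\Delta\gtrsim G^6$. ∎

### A.6 Proof of Theorem 2

**Step 1: Correctness of the search.** We show that, with probability at least $1-6Ne^{-\lambda}$, the survivors satisfy (1) after every round. A round starts with at most $m$ survivors, and removing rows preserves each inequality in (1).

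In the row step, a row with $|S_r(z)|>m/\tau$ differs from $z$ on more than a fraction $m/B$ of the coordinates. It survives with probability at most $e^{-\lambda}$.

Divide the column step into *attempts*. Each ends at a mismatch or after $\lceil\lambda/\theta_m\rceil$ agreements. An attempt that starts with $n_j>\theta_mm$ finds no mismatch with probability at most $e^{-\lambda}$. Otherwise it removes a row, so the first failure must be among the first $m$ such attempts. The second inequality in (1) therefore fails with probability at most $me^{-\lambda}$.

Suppose a row violates the third inequality at the start of the sharing step. Its mismatching coordinates then contain more than $\varphi_mm$ mismatching entries of survivors. The row is removed if the batch includes any of these. It therefore survives with probability at most $e^{-\lambda}$.

The failure probability is thus at most $3me^{-\lambda}$ per round, and summing over $m$ proves the claim. When (1) holds and the search gives up, $z$ is shielded. A copy of $z$ is never removed. So, if $z$ is in the list and is not shielded, the search finds it with probability at least $1-6Ne^{-\lambda}$.

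**Step 2: Cost of the search.** The row step costs at most $2\lambda B$. The column step has at most $d+m$ attempts, so it costs at most $2\lambda(d+m)/\theta_m\le4\lambda B$. The batch in the sharing step has expected size at most $\lambda d/\varphi_m\le\lambda B$.

If the row step established the first inequality in (1), the survivors have at most $m^2/\tau$ mismatching entries. The probes that follow the batch then have expected cost at most
$$\frac{m^2}\tau\cdot\frac{\lambda}{\varphi_mm}\cdot m\le\lambda B.$$
The contrary event contributes at most $me^{-\lambda}\cdot md\le d$ to the expectation.

There are at most $\lambda$ rounds, and the final revelation costs at most $\tau d=B$. For every $z$ and every list, the expected cost is $O(\lambda^2B)$.

**Step 3: Matching with a given budget.** Set
$$\alpha=\frac{\eta\epsilon}{16},\qquad K=\frac k\alpha,\qquad\lambda=\lceil10\ln K\rceil,\qquad B_0=2\lambda^2\Lambda\,(k+dk^{1/6}).$$
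Since $K\ge64$, we have $2\lambda K\le K^3\le e^{\lambda/3}$.

Fix a treatment $t$, and let $P_t$ be the law of $Z$ given $T=t$. We can draw samples with treatment $t$ by choosing group $(y,t)$ with probability $a_{yt}/a_{\cdot t}$. A *stage* with budget $B\ge B_0$ considers each power of two $N\le\min(2\lambda K,B/\Lambda)$. For each, it draws a fresh list of $N$ such samples and runs $\mathrm{Search}(z,B)$. Its expected cost is $O(\lambda^3B)$ for every $z$.

We claim that, for $z\sim P_t$,
$$P(\text{the stage finds no match})\le2\alpha+B_0/B.\tag{12}$$
Let $N(z)$ be the power of two in $[\lambda/P_t(z),\,2\lambda/P_t(z))$. Failure has four possible sources.

- Profiles with $P_t(z)<1/K$ have total mass at most $\alpha$. All other profiles have $N(z)\le2\lambda K$.
- Profiles with $N(z)>B/\Lambda$ have total mass at most $2\lambda\Lambda k/B$.
- The list of size $N(z)$ may contain no copy of $z$, or the guarantee of Step 1 may fail. This has probability at most $(1+6K^3)e^{-\lambda}\le\alpha$.
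- The profile $z$ may be shielded in the list of size $N(z)$.

For the last source, fix $N$ and the list, which is independent of $z$. Let $h$ be the number of shielded profiles with $N(z)=N$. Each has mass in $[\lambda/N,2\lambda/N)$, so $h\le\min(k,N)$. Lemma 1 applies and gives
$$h=h^{1/6}h^{5/6}\le k^{1/6}\Lambda N/\tau.$$
Their total mass is therefore at most $2\lambda\Lambda dk^{1/6}/B$. Summing over the at most $\lambda$ values of $N$ proves (12).

**Step 4: The estimator.** Draw an anchor from the whole population, by choosing its group according to $\mathbf a$. Reveal its profile $z$ at cost $d$. For each $t$, run stages with budgets $B_0,2B_0,4B_0,\dots$. Stop at the first match, or after the first stage with budget at least $B_0/\alpha$. There are at most $\lambda$ stages.

Overlap gives $P(Z=z)\le P_t(z)/\eta$. By (12), a stage with budget $B>B_0$ is reached with probability at most
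$$\frac{2\alpha+2B_0/B}{\eta}\le\frac{6B_0}{\eta B},$$
where we used $B<2B_0/\alpha$. The expected cost per anchor is therefore $O(\lambda^4B_0/\eta)$. For each $t$, the probability of ending without a match is at most $3\alpha/\eta$.

Let $Y^{(t)}$ be the outcome of the match with treatment $t$, or $0$ if there is none. The search never uses outcomes. Hence, given all the profiles and the search's randomness, the outcome of a match is Bernoulli with mean $P(Y=1\mid T=t,Z=z)$. It follows that
$$\big|\mathbb E[Y^{(1)}-Y^{(0)}]-\mathrm{ATE}\big|\le6\alpha/\eta<\epsilon/2.$$

Average $Y^{(1)}-Y^{(0)}$ over $\lceil40/\epsilon^2\rceil$ independent anchors. By Chebyshev's inequality, the error is less than $\epsilon$ with probability at least $0.9$. Finally, halt the policy if its total cost reaches ten times our bound on the expected cost. By Markov's inequality, this adds at most $0.1$ to the failure probability. The resulting policy succeeds at cost $O(\lambda^4B_0/(\eta\epsilon^2))$, which is the stated bound. ∎
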